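# Resonance in Constrained Differential Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential multiplier method of Platt and Barr enforces constraints $g(x)=0$ with extra variables that estimate Lagrange multipliers. Multiplying $g$ by a strength $k$ leaves the constrained minimum in place and makes the state ring faster about the constraint surface. We ask what it does to the basin of attraction.

We consider smooth problems with $m$ independent constraints and a positive definite damping matrix at the minimum. With one constraint, the basin contains a ball of fixed radius for all large $k$. With two or more, the answer depends on the arithmetic of the singular values of the constraint Jacobian. If $r$ is the lowest order, at least three, of an integer relation among them, the worst-case radius is of order $k^{-1/(r-2)}$. For almost every choice of singular values, the worst-case radius over a bounded family of analytic problems is $(\log k)^{-m+o(1)}$. The classical energy argument gives only $1/k$.

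The matching examples minimize $|x|^2/2$ and start with the correct multipliers. They also show that keeping a fixed basin can require a penalty proportional to $k$.

## 1. Introduction

Many neural and analog circuits solve a problem of the form

$$\text{minimize } f(x),\qquad \text{subject to } g(x)=0, \tag{1}$$

where $x\in\mathbb R^n$ and $g=(g_1,\dots,g_m)$. Platt and Barr [12] proposed descending in $x$ while ascending in a multiplier $\lambda$. They observed that $g$ may be replaced by $kg$, and that a large $k$ produces rapid damped oscillations. With a penalty energy $c|g|^2/2$, their equations become

$$\dot x=-\nabla f-Dg^T(k\lambda+cg),\qquad \dot\lambda=kg. \tag{2}$$

The case $c=0$ is the basic differential multiplier method (BDMM), and $c>0$ is the modified method (MDMM).

For nonlinear constraints, the convergence theorem of [12] is local. How close to the minimum must the network start when $k$ is large? The linearized equations are stable for every $k$, so they give no warning of trouble. However, each constraint contributes an oscillator whose damping per cycle tends to zero. Curvature couples these oscillators, and oscillators that are in tune can pump one another. We determine the worst-case size of this effect.

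Section 2 reviews earlier estimates and the tools that we borrow. Section 3 states the results.

In section 4, we obtain lower bounds on the basin from corrected energy functions.

Section 5 builds a trap out of resonant constraints. In section 6, the trap supplies the examples that match the lower bounds.

## 2. Classical Estimates of the Basin

### 2.1. The Energy Method

Equations like (2) go back to Arrow, Hurwicz and Uzawa [1]. Platt and Barr treat the BDMM as a damped mass, using the identity

$$\frac{d}{dt}\Big(\tfrac12|\dot x|^2+\tfrac12k^2|g|^2\Big)=-\dot x^T\Big(\nabla^2f+k\sum_j\lambda_j\nabla^2g_j\Big)\dot x. \tag{3}$$

The matrix on the right is the damping matrix. An oscillation of amplitude $\rho$ in $g$ produces one of comparable amplitude in $\lambda$, which changes this matrix by about $k\rho$. Hence (3) certifies a radius of order $1/k$.

For affine constraints and a strongly convex objective, Qu and Li [13] prove global exponential convergence. For nonlinear equality constraints, Centorrino, Hoteit, Balta and Lygeros [3] prove local exponential convergence for a family of flows containing (2). Wang and Chizat [15] study linearized rates of descent-ascent when the coupling dominates, which is our regime. We know of no earlier sharp estimate of the basin of (2) as a function of $k$.

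### 2.2. Normal Forms and Resonances

Our tools come from mechanics. Approximate integrals near an elliptic equilibrium can be built degree by degree and truncated with an exponentially small error [7, 9]. Time-reversal symmetry removes the obstructions that do not come from resonance [14]. Resonances can cause explosive growth [4], and the contest between such growth and weak damping is a familiar source of small basins [10].

Reversible maps can have attractors near elliptic points [8], and strongly coupled descent-ascent can have limit cycles [11]. Moving to a nearby resonance is a standard way to show that a stability estimate is optimal [2].

These facts do not settle our question. The vector field (2) has a very special form, so instabilities must be realized by a choice of $g$ alone. Also, the state can slide along the constraint surface, which retunes the oscillators.

## 3. The Basin at Large Constraint Strength

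### 3.1. Definitions

Place the minimum at $x=0$. We assume throughout that:

- $f$ and $g$ are $C^\infty$ near $0$, and $g(0)=0$;
- $Dg(0)$ has rank $m$, with singular values $\omega=(\omega_1,\dots,\omega_m)$;
- for some $\lambda^*$, the Lagrangian $L=f+\lambda^*\cdot g$ has $\nabla L(0)=0$ and a positive definite Hessian $H=\nabla^2L(0)$.

The last condition is the positive damping assumption of [12]. Under the usual second-order sufficient condition, it can be arranged by absorbing a fixed penalty into $f$.

Let $\rho(k,c)$ be the radius of the largest open ball about $(0,\lambda^*/k)$ from which every solution of (2) converges to that point.

A *resonance* is a nonzero $\ell\in\mathbb Z^m$ with $\ell\cdot\omega=0$. Its *order* is $|\ell|=\sum_j|\ell_j|$. Put

$$r(\omega)=\min\{|\ell|:\ \ell\cdot\omega=0,\ |\ell|\ge3\},\qquad \mu=\frac{1+c}{k}, \tag{4}$$

with $r(\omega)=\infty$ if there is no resonance. For example, $r(1,2)=3$, $r(1,1)=r(1,3)=4$, and $r(2,3)=5$. The number $\mu$ measures the damping per cycle.

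### 3.2. Guarantees

**Theorem 1.** *The following bounds hold for all sufficiently small $\mu$, with $C$ independent of $k$ and $c$.*

*(a) For each integer $r$ with $3\le r\le r(\omega)$, we have $\rho(k,c)\ge\mu^{1/(r-2)}/C$.*

*(b) If the vector fields $\nabla g_1,\dots,\nabla g_m$ commute, then $\rho(k,c)\ge1/C$.*

Part (b) covers a single constraint. It also covers constraints on disjoint sets of variables, such as $x_j(1-x_j)=0$.

Almost every $\omega$ satisfies, for each $\alpha>m-1$ and some $\gamma\in(0,1]$, the Diophantine condition

$$|\ell\cdot\omega|\ge\gamma|\ell|^{-\alpha}\qquad(0\ne\ell\in\mathbb Z^m). \tag{5}$$

**Theorem 2.** *If $f$ and $g$ are analytic and (5) holds, then $\rho(k,0)\ge(\log k)^{-\alpha-1}/C$ for $k\ge C$. The constant depends only on $n,\omega,\alpha,\gamma$, the least eigenvalue of $H$, and the radius of a complex ball together with a bound for $f$ and $g$ on it.*

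### 3.3. Sharpness

**Theorem 3.** *Suppose $r=r(\omega)$ is finite, and let $f=|x|^2/2$ on $\mathbb R^m$. There is a polynomial $g$ with singular values $\omega$ and the following property. For every $\xi$ with no zero coordinate, there is a $C$ such that the solution starting at*

$$x=C\mu^{1/(r-2)}\xi,\qquad\lambda=0$$

*fails to converge to the origin for all sufficiently small $\mu$. Hence $\rho(k,c)$ has exact order $\mu^{1/(r-2)}$.*

For the next theorem, take $f=|x|^2/2$ on $\mathbb R^{m+1}$. Let $\mathcal A(\omega)$ consist of the real maps $g$ with $g(0)=0$ and singular values $\omega$ that are holomorphic and bounded by $1+\sum_j\omega_j$ on the complex ball $|x|<1/4$.

**Theorem 4.** *Let $m\ge2$.*

*(a) For every $\omega$ with no resonance, there is a $C^\infty$ map $g$ with singular values $\omega$ such that $\rho(k,c)\to0$ as $\mu\to0$.*

*(b) For almost every $\omega$,*

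$$\inf_{g\in\mathcal A(\omega)}\rho(k,0)=(\log k)^{-m+o(1)}\qquad(k\to\infty).$$

Every failing trajectory in these theorems starts with $\lambda=\lambda^*=0$. The results therefore also hold if the radius is measured in $x$ alone, with the multipliers started at their correct values.

### 3.4. The Penalty Needed for a Fixed Basin

By Theorem 1(a), taking $c$ to be a small constant times $k$ keeps a basin of fixed radius for large $k$. With one constraint, $c=0$ already does so. With $m\ge2$, Theorems 3 and 4(a) give, for every $\omega$, a problem on which a fixed radius requires $\liminf c/k>0$.

## 4. Why the Guarantees Hold

Orthogonal changes of $x$ and of $(g,\lambda)$ preserve (2). We may therefore write $x=(u,y)$ and $Dg(0)=(\Omega,0)$, where $\Omega=\operatorname{diag}\omega$. Set $\varepsilon=1/k$, and let a prime denote the derivative in the fast time $\tau=kt$. The letters $C$ and $\beta$ denote positive constants independent of $k$ and $c$.

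### 4.1. Separating Oscillation from Sliding

Let $G=DgDg^T$, and let $\hat\lambda=-G^{-1}Dg\nabla f$ be the least-squares multiplier [6]. Define

$$v=\nabla f+Dg^T\hat\lambda,\qquad \nu=\lambda+\varepsilon cg-\varepsilon\hat\lambda. \tag{6}$$

Then $Dg\,v=0$ and $v(0)=0$, and (2) becomes

$$x'=-Dg^T\nu-\varepsilon v,\qquad g'=-G\nu,\qquad \nu'=g-B\nu+\varepsilon^2D\hat\lambda\,v, \tag{7}$$

where $B=\varepsilon cG-\varepsilon D\hat\lambda\,Dg^T$.

We use $y$ and $\zeta=(g,\nu)$ as local coordinates. At the origin, $Dv=H+Dg^TD\hat\lambda$ and $Dg\,Dv=0$. Writing $v_y$ for the $y$ component of $v$, we get

$$B=\varepsilon c\Omega^2+\varepsilon\Omega^{-1}H_{uu}\Omega+O(\mu|x|),\qquad v_y=H_{yy}y+O(|g|+|y|^2). \tag{8}$$

Let $X$ be differentiation along the undamped system $x'=-Dg^T\nu$, $\nu'=g$. Call a function *even* or *odd* according to its parity in $\nu$. The operator $X$ exchanges even and odd functions.

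### 4.2. Almost Conserved Quantities

Let $G_y$ be the value of $G$ at the point with coordinates $y$ and $g=0$. Put $h=\max(2,r-2)$. We construct smooth even functions of the form

$$E=\tfrac12\nu^TG_y^{\kappa}\nu+\tfrac12g^TG_y^{\kappa-1}g+O(|\zeta|^3),\qquad Y=y+O(|\zeta|), \tag{9}$$

with $\kappa=1$, such that

$$XE=O(|\zeta|^r),\qquad XY=O(|\zeta|^h). \tag{10}$$

Let $F$ be a homogeneous polynomial of degree $d$ in $\zeta$, with coefficients smooth in $y$. Then

$$XF=D_yF+O(|\zeta|^{d+1}),\qquad D_y=-(G_y\nu)\cdot\partial_g+g\cdot\partial_\nu.$$

The leading terms of (9) thus give $XE=O(|\zeta|^3)$ and $XY=O(|\zeta|)$. We must remove the errors of degrees $3,\dots,r-1$ for $E$, and of degrees $1,\dots,h-1$ for $Y$. Each error is odd.

The operator $D_0$ is diagonal on monomials in $z_j=g_j/\omega_j+i\nu_j$ and $\bar z_j$. Its eigenvalues are $i\ell\cdot\omega$, where $\ell$ is the exponent of $z$ minus the exponent of $\bar z$. In degree $d$, we have $|\ell|\le d$ and $|\ell|\equiv d\pmod 2$.

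In the degrees that we need, an eigenvalue vanishes only if $\ell=0$. For $r\le4$, those degrees are odd and less than $r$. For $r\ge5$, there is no resonance of any order less than $r$, because one of order 2 would double to order 4.

The kernel of $D_0$ therefore consists of polynomials in the $|z_j|^2$, which are even. It follows that $D_0$ maps the even polynomials of degree $d$ onto the odd ones. For small $y$, so does $D_y$, with a right inverse that is smooth in $y$. Removing the errors one degree at a time proves (10).

When the gradient fields commute, there are exact integrals. Each nearby point is reached from a unique feasible base point by following $\nabla g_j$ for a small time $t_j$, for $j=1,\dots,m$. Along $X$, the base point is fixed and $t_j'=-\nu_j$. The matrix $\partial g_i/\partial t_j=G_{ij}$ is symmetric, so $g_j=\partial\Phi/\partial t_j$ for a function $\Phi$ that vanishes on the feasible set.

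Take $E=|\nu|^2/2+\Phi$, and let $Y$ be the $y$ coordinate of the base point. Then (9) holds with $\kappa=0$, and $XE=XY=0$.

### 4.3. A Lyapunov Function

We now restore the damping. Its leading contribution to $E'$ is $-\nu^T\Omega^{2\kappa}B(0)\nu$. Average this form along the flow of $D_0$. The product $\nu_i\nu_j$ averages to zero if $\omega_i\ne\omega_j$, and to $(\nu_i\nu_j+g_ig_j/\omega_i^2)/2$ otherwise. By (8), the averaged form is at most $-\beta\mu|\zeta|^2$.

Since $D_0$ is diagonalizable, there is a quadratic form $Q(\zeta)$, with coefficients $O(\mu)$, such that adding $D_0Q$ replaces the form by its average. Equations (7)–(10) then give

$$(E+Q)'\le-\beta\mu|\zeta|^2+C\big[\mu(\mu+|\zeta|+|y|)|\zeta|^2+|\zeta|^r+\varepsilon^2|\zeta||y|\big], \tag{11}$$

$$Y'=-\varepsilon H_{yy}Y+O\big(|\zeta|^h+\mu|\zeta|+\varepsilon|y|^2+\varepsilon^2|y|\big).$$

Put $a=(E+Q)^{1/2}$, which is comparable to $|\zeta|$, and $b=|Y|$. Let $\delta$ be small. Wherever $a,b,\mu\le\delta$ and $a^{r-2}\le\delta\mu$, the upper right derivatives satisfy

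$$a'\le-\beta\mu a+C\varepsilon^2b,\qquad b'\le-\beta\varepsilon b+C(\mu a+a^h). \tag{12}$$

These constants remain valid when $\delta$ is decreased. Set $K=\max(1,2C/\beta)$ and

$$\Psi=b+K(a+a^h/\mu). \tag{13}$$

Since $\varepsilon\le\mu\le\delta$, a small enough $\delta$ gives

$$\Psi'\le-\beta\varepsilon b-\tfrac12K\beta(\mu a+a^h)+KC(\varepsilon+h\delta)\varepsilon b\le-\tfrac12\beta\varepsilon\Psi.$$

The conditions for (12) hold on the set $\Psi<\delta$ when $r\ge4$, and on $\Psi<\delta\mu$ when $r=3$. This set is therefore invariant, and its solutions converge. At distance $\varrho$ from the equilibrium, $\Psi\le C(\varrho+\varrho^h/\mu)$. The set thus contains a ball of radius $\mu^{1/(r-2)}/C$, which proves Theorem 1(a).

In the commuting case, the terms $|\zeta|^r$ and $a^h$ are absent, and so is the condition $a^{r-2}\le\delta\mu$. The same calculation applies to $\Psi=b+Ka$ on the set $\Psi<\delta$. This proves Theorem 1(b).

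### 4.4. Analytic Constraints

Let $c=0$, and now put $\nu=\lambda-\varepsilon\lambda^*$ and $\xi=(x,\nu)$. The equations are $x'=-Dg^T\nu-\varepsilon\nabla L$ and $\nu'=g$.

Expand the undamped field into homogeneous parts, $X=X_1+X_2+\cdots$. Write polynomials in $z=u+i\nu$, $\bar z$ and $y$, and let $\|\cdot\|$ be the sum of the absolute values of the coefficients. Cauchy's estimates give $\|X_iF\|\le jC_1^{i-1}\|F\|$ for $i\ge2$ and $F$ of degree $j$, with $C_1\ge1$.

Starting from $W_2=|\xi|^2$, solve

$$X_1W_d=-\sum_{j=2}^{d-1}X_{d-j+1}W_j,\qquad 3\le d\le N. \tag{14}$$

By (5), the kernel of $X_1$ consists of polynomials in $y$ and the $|z_j|^2$, which are even. The right side is odd by induction. Dividing each of its monomials by the corresponding eigenvalue gives a real even solution, with

$$\|W_d\|\le\gamma^{-1}N^{\alpha+1}\sum_{j<d}C_1^{d-j}\|W_j\|.$$

By induction, $\|W_d\|\le\|W_2\|\Lambda^{d-2}$, where $\Lambda=2C_1\gamma^{-1}N^{\alpha+1}$.

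Let $W=W_2+\dots+W_N$. Only terms of degree greater than $N$ remain in $XW$. On the ball $\Lambda|\xi|\le\delta\le e^{-2}$, summing geometric series gives

$$|\nabla(W-W_2)|\le C\delta|\xi|,\qquad |XW|\le CN^2\delta^{N-1}|\xi|^2. \tag{15}$$

Choose $\beta_0>0$ so that $\beta_0\max_j\omega_j$ is at most the least eigenvalue of $H$. Then

$$(W+\varepsilon\beta_0\,u\cdot\nu)'=XW-2\varepsilon x^THx+\varepsilon\beta_0\sum_j\omega_j(u_j^2-\nu_j^2)+O\big(\varepsilon(\delta+\varepsilon)|\xi|^2\big).$$

Take $N=\lceil\log k\rceil+1$, so that $N^2\delta^{N-1}=o(\varepsilon)$. For small fixed $\delta$ and large $k$, the derivative is at most $-\beta\varepsilon|\xi|^2$, while the function itself is comparable to $|\xi|^2$. Hence $\rho(k,0)\ge1/(C\Lambda)$, which proves Theorem 2.

## 5. The Resonant Trap

This section constructs constraints whose oscillators lock in phase and sustain one another. We keep track of how the constants depend on the resonance, because section 6.2 uses resonances of growing order.

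### 5.1. The Constraints

Let $\ell$ be a resonance of order $r\ge3$, and discard the coordinates where $\ell_j=0$. Put $q_j=|\ell_j|$ and $e_j=\operatorname{sign}\ell_j$. Call $\ell$ *isolated* if $\pm\ell$ are the only integer vectors $\ell'$ with

$$\ell'\cdot\omega=0,\qquad\ell'\equiv\ell\pmod2,\qquad\sum_j\max(|\ell'_j|,q_j)\le r+2.$$

We assume that $\ell$ is isolated or that $\ell=(2,-2)$. With $u^q=\prod_ju_j^{q_j}$, define

$$V(u)=2^{r-1}u^q\Big(1-\sum_j\frac{4u_j^2}{q_j+2}\Big),\qquad p_j=-e_j\frac{\partial V}{\partial u_j},\qquad S=\nu\cdot p(u). \tag{16}$$

When $\ell=(2,-2)$, first add $\sum_j(\frac{24}5u_j^6-\frac83u_j^4)$ to $V$.

Consider the undamped system for the constraints $\Omega u+\eta p(u)$, subject to a disturbance $F(\tau)$. In the variable $z=u+i\nu$, it reads

$$z'=i\Omega z+\eta P(z)+F,\qquad P=-\nabla_uS+ip. \tag{17}$$

Let $\gamma_0$ be the minimum of 1 and all nonzero values of $|\ell'\cdot\omega|$ with $|\ell'|\le r+2$. Call a number *tame* if it is at most $(r^r/\gamma_0)^C$, with $C$ depending only on $m$. Below, $M_1$ denotes a tame number that may grow from line to line.

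### 5.2. The Averaged Equations

Each vector monomial of $P$ in $z,\bar z$ is an eigenvector of the operator $Z\mapsto DZ\,(i\Omega z)-i\Omega Z$. Its eigenvalue is $i\ell'\cdot\omega$ for some $|\ell'|\le r+2$. Let $\bar P$ be the sum of the terms with eigenvalue zero. This is the average of $P$ along the linear flow. Let $Z$ be the sum of the other terms, each divided by its eigenvalue.

The polynomial $Z$ has degrees between $r-1$ and $r+1$, and the absolute values of its coefficients have a tame sum. These coefficients are real, since those of $P$ are imaginary. For $|z|\le2$ and $\eta\le1/M_1$, the variable $w=z-\eta Z(z)$ satisfies $|w-z|\le|z|/4$ and

$$w'=i\Omega w+\eta\bar P(w)+F_1,\qquad |F_1|\le2|F|+M_1\eta^2|z|^{2r-3}. \tag{18}$$

To compute $\bar P$, write $u_j=a_j\cos\theta_j$ and $\nu_j=a_j\sin\theta_j$. The chain rule gives $S=\sum_je_j\partial_{\theta_j}V$ and shows that the field $P$ has components

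$$a_j'=-\partial_{a_j}S+\frac{2e_j}{a_j}\partial_{\theta_j}V,\qquad \theta_j'=-\frac1{a_j^2}\partial_{\theta_j}S-\frac{2e_j}{a_j}\partial_{a_j}V. \tag{19}$$

Averaging commutes with these derivatives. Introduce the quantities

$$I_j=a_j^2,\qquad s=\sum_jI_j,\qquad\pi_j=I_j/s,\qquad\varphi=\ell\cdot\theta,$$

all of which are constant along the linear flow.

The coefficient of $e^{iq_j\theta}$ is $2^{-q_j}$ in $\cos^{q_j}\theta$, and $(q_j+2)2^{-q_j-2}$ in $\cos^{q_j+2}\theta$. If $\ell$ is isolated, only the harmonics $\pm\ell$ survive the averaging, so

$$\bar V=a^q(1-s)\cos\varphi,\qquad \bar S=-ra^q(1-s)\sin\varphi.$$

If $\ell=(2,-2)$, then $\bar V$ has the extra term $(\frac32s-1)(I_1-I_2)^2$, and $\bar S$ is unchanged. Substituting in (19) shows that $\bar P$ is the field

$$\begin{aligned}
I_j'&=2a^q\sin\varphi\,\big[(r-2)q_j(1-s)-2rI_j\big],\\
\varphi'&=a^q\cos\varphi\,\Big[(r-2)(1-s)\sum_j\frac{q_j^2}{I_j}+4r\Big]-J,
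\end{aligned}\tag{20}$$

where $J=0$ in the isolated case and $J=24(I_1-I_2)^2$ for $\ell=(2,-2)$. Consequently,

$$s'=2ra^q\sin\varphi\,(r-2-rs),\qquad \pi_j'=-\frac{2r(r-2)(1-s)\,a^q\sin\varphi}{s}\Big(\pi_j-\frac{q_j}r\Big). \tag{21}$$

Thus the phase is drawn toward $\pi/2$, the energy shares toward $q_j/r$, and the total energy toward $s=1-2/r$.

### 5.3. The Trap Survives Disturbances

For $0<s_0\le1/6$, let $T$ be the set of $w$ whose polar coordinates satisfy

$$s_0\le s\le1-\frac1r,\qquad\Big|\pi_j-\frac{q_j}r\Big|\le\frac1{2r}\ \text{ for all } j,\qquad\frac\pi4\le\varphi\le\frac{3\pi}4. \tag{22}$$

**Lemma.** *There is a tame $M$ with the following property. Suppose that $0<\eta\le1/M$, and that on some time interval a solution of (17) has*

$$|F|\le\eta|z|^{r-1}/M\qquad\text{whenever }\sqrt{s_0}/2\le|z|\le2. \tag{23}$$

*(i) If initially $|z|<2$ and $w$ is interior to $T$, this remains true on the interval.*

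*(ii) Let $s_0=1/6$, and start at the positive real point $z_0$ with $z_{0j}^2=(1-2/r)q_j/r$. Then $1/5<|z|<2$ on the interval, and for $\tau_1\le\tau_2$ in it,*

$$\int_{\tau_1}^{\tau_2}S\,d\tau\le\frac2\eta-\frac{\tau_2-\tau_1}M. \tag{24}$$

*Proof.* Where the first two conditions of (22) hold, $I_j\ge s/(2r)$. Hence $a^q\ge s^{r/2}/M_1$, and the gradients of $\log s$, $\pi_j$ and $\varphi$ have length at most $M_1/\sqrt s$. By (18) and (23), the error $F_1$ changes the rates of these quantities by at most $(M_1/M)\,\eta s^{(r-2)/2}$.

For $\ell=(2,-2)$, the same conditions give $J\le\frac32s^2$, while $4ra^q|\cos\varphi|\ge\frac{15}8s^2$ when $|\cos\varphi|\ge\frac12$. The term containing $4r$ in (20) then dominates $J$.

By (20) and (21), the field $\eta\bar P$ therefore crosses each face of $T$ inward. The relevant quantity, $\log s$, $\pi_j$ or $\varphi$, moves at a rate of at least $\eta s^{(r-2)/2}/M_1$. If $M$ is a sufficiently large fixed power of $M_1$, the error cannot reverse this motion. Also, $|z|\le\frac43|w|<2$ in $T$. This proves (i).

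For (ii), the initial $w$ is real, positive, and within $M_1\eta$ of $z_0$, so $\varphi=0$. While $0\le\varphi\le\pi/3$ and the first two conditions of (22) hold, we have $\varphi'\ge\eta/M_1$. This stage lasts at most $M_1/\eta$.

During it, the averaged field (21) does not increase $|s-(1-2/r)|$ or $|\pi_j-q_j/r|$. These quantities therefore stay below $M_1/M$. For large $M$, the stage ends at $\varphi=\pi/3$ in the interior of $T$, and (i) applies from then on. Throughout, $|z|\ge\frac45\sqrt{1/6}>\frac15$.

Finally, $S-\bar S$ is the derivative along the linear flow of a polynomial $Z_1$ with tame coefficients. Along the solution, it follows that

$$\big|S(z)-\bar S(w)-Z_1(z)'\big|\le M_1\eta.$$

We have $\bar S(w)\le0$ during the first stage, and $\bar S(w)\le-1/M_1$ in $T$. For large $M$, integration bounds the left side of (24) by $M-(\tau_2-\tau_1-M/\eta)/M$. Since $M\le1/\eta$, this proves (24). ∎

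## 6. Examples

In all of the examples, $f=|x|^2/2$, so that $\lambda^*=0$ and $H$ is the identity. We set $p_j=0$ when $\ell_j=0$. Those coordinates obey separate stable linear equations and can be ignored.

### 6.1. Constraints in Tune

We prove Theorem 3. Let $r=r(\omega)$. If $r=4$ and two singular values coincide, use $\ell=(2,-2)$ on those two coordinates.

Otherwise, choose a resonance $\ell$ of order $r$ that involves only distinct singular values. This is automatic for $r\ge4$. For $r=3$, a relation $\omega_i+\omega_j=\omega_l$ with $\omega_i=\omega_j$ can be replaced by $2\omega_i=\omega_l$.

This $\ell$ is isolated. A competitor $\ell'\ne\pm\ell$ would give two resonances $(\ell\pm\ell')/2$, whose orders sum to $\sum_j\max(|\ell'_j|,q_j)\le r+2$. Neither can have order 1 or 2, so each has order at least $r$. This contradicts $r\ge3$.

Take $g=\Omega x+\eta p(x)$ with $\eta=1/M$. For instance, $\omega=(1,2)$ gives

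$$g=(x_1-\eta\,\partial_1V,\ \ 2x_2+\eta\,\partial_2V),\qquad V=4x_1^2x_2\big(1-x_1^2-\tfrac43x_2^2\big).$$

With $z=x+i\lambda$, equation (2) is (17) with $F=-\varepsilon(x+cDg^Tg)$. Since $|F|\le C\mu|z|$ for $|z|\le2$, condition (23) holds with $s_0=C_2\mu^{2/(r-2)}$ for a constant $C_2$. It remains to show that the stated initial point enters $T$.

Start at $z=\sigma\xi$. Divide $w$ by $\sigma$, and use the time $\eta\sigma^{r-2}\tau$. By (18) and (20), the rescaled variables obey

$$I_j'=2(r-2)q_ja^q\sin\varphi,\qquad\varphi'=(r-2)a^q\cos\varphi\sum_j\frac{q_j^2}{I_j}, \tag{25}$$

up to errors $O(\sigma+\mu/\sigma^{r-2})$ on compact sets where all $I_j>0$. Initially $I_j=\xi_j^2+O(\sigma)$, and $\varphi$ is $0$ or $\pi$.

In (25), the phase moves monotonically toward $\pi/2$. The numbers $I_j/q_j$ grow at a common rate and without bound, while $a^q\cos\varphi$ is conserved. Hence $\pi_j\to q_j/r$ and $\varphi\to\pi/2$. At some finite time, the last two conditions of (22) hold strictly, and the rescaled $s$ exceeds $|\xi|^2$.

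Take $\sigma=C\mu^{1/(r-2)}$, with $C$ large and then $\mu$ small. By continuous dependence, the true solution is interior to $T$ at that time. By the lemma, it never leaves. Together with Theorem 1(a), this proves Theorem 3.

No competing minimum is involved. If we cut off $p$ outside $|x|\le2$ and decrease $\eta$, the same proof applies, and $g$ becomes a diffeomorphism of $\mathbb R^m$. The origin is then the only equilibrium of (2).

### 6.2. Constraints That Can Be Brought into Tune

Now suppose that $\omega$ has no resonance. We add one coordinate along the constraint surface, and use it to tune the first oscillator. In this subsection, $C$ depends only on $\omega$ and, where (5) is used, on $\alpha$ and $\gamma$.

Let $\ell$ be a primitive integer vector of order $r\ge3$ with $\ell_1\ne0$. Let $\tilde\omega$ agree with $\omega$, except that $\tilde\omega_1=\omega_1-\ell\cdot\omega/\ell_1$. For every integer vector $\ell'$,

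$$\ell_1\,(\ell'\cdot\tilde\omega)=(\ell_1\ell'-\ell'_1\ell)\cdot\omega. \tag{26}$$

The resonances of $\tilde\omega$ are therefore the multiples of $\ell$, and $\ell$ is isolated. Put $R_0=\omega_1/\tilde\omega_1$ and $\Delta=|R_0-1|>0$, and suppose that $\Delta$ is small. We apply section 5 to $\tilde\omega$ and $\ell$.

Introduce polar coordinates by $x_1=R\sin\vartheta$ and $x_{m+1}=R\cos\vartheta-1$. Set

$$u=(R_0\vartheta,x_2,\dots,x_m)/\Delta,\qquad\nu=\lambda/\Delta,$$

$$g=(\omega_1\vartheta,\omega_2x_2,\dots,\omega_mx_m)+\eta\Delta\Big(1-\tfrac12(R-R_0)^2\Big)p(u). \tag{27}$$

Since $p$ vanishes to second order, the singular values at the origin are $\omega$. The first term of (27) also equals $\Delta\tilde\Omega u$, where $\tilde\Omega=\operatorname{diag}\tilde\omega$.

Suppose $|z|\le2$ and $|R-R_0|\le\Delta/4$. Then $x$ and $g$ are $O(\Delta)$. Enlarging the tame number $M$ if necessary, $Dg$ and $\eta P$ are $O(1)$. The objective and the penalty thus contribute $O(\mu\Delta)$ to $x'$. The only effect of the polar metric on the constraint force is a factor $(R_0/R)^2$ in the equation for $u_1$. Hence $z=u+i\nu$ obeys (17) with frequencies $\tilde\omega$, and

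$$|F|\le C(|R-R_0|+\mu),\qquad R'=\eta\Delta^2S\,(R-R_0)+O(\mu\Delta). \tag{28}$$

Start at $R=R_0$ and $z=z_0$. This point has $\lambda=0$ and lies within $C\Delta$ of the origin. Put $\varrho=\eta\Delta/(C_3\,5^rM)$, with $C_3$ large. As long as $|R-R_0|\le\varrho$ and $\mu\le\varrho$, condition (23) holds with $s_0=1/6$. Variation of constants in (28), together with (24), then gives

$$|R-R_0|\le C\mu\Delta\int_0^\infty e^{2\Delta^2-\eta\Delta^2\tau/M}\,d\tau\le\frac{C\mu M}{\eta\Delta}.$$

If the last expression is at most $\varrho/2$, the solution never reaches $|R-R_0|=\varrho$. The oscillation holds the state at the place where it is in tune, and $|z|>1/5$ for all time. We have proved that

$$\mu\le\frac{\eta^2\Delta^2}{C\,5^rM^2}\quad\Longrightarrow\quad\rho(k,c)\le C\Delta. \tag{29}$$

*Proof of Theorem 4(a).* Use vectors $\ell=(q_1,-q_2,0,\dots,0)$, with reduced fractions $q_2/q_1$ tending to $\omega_1/\omega_2$. Choose a sequence of them with $\Delta_{i+1}\le\Delta_i/10$, and let $R_i$ be the corresponding values of $R_0$. The intervals $|R-R_i|\le\Delta_i/2$ are disjoint and avoid $R=1$.

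The first term of (27) is the same for every $i$. Multiply the $i$th second term by a smooth cutoff in $R$, supported in the $i$th interval and equal to 1 for $|R-R_i|\le\Delta_i/4$. Choose $\eta_i$ small enough for the lemma, and so small that the product has $C^i$ norm at most $2^{-i}$ on $|x|\le1/4$.

Adding all of these products to the first term gives a smooth $g$ with singular values $\omega$. Each trapped solution is unaffected, so (29) holds for every $i$. Hence $\rho\to0$ as $\mu\to0$. ∎

*Proof of Theorem 4(b).* Suppose that (5) holds for every $\alpha>m-1$. The lower bound follows from Theorem 2, whose constant is uniform on $\mathcal A(\omega)$.

For the upper bound, let $N$ be large. The pigeonhole principle gives a primitive $\ell$ with $r=|\ell|\le N$ and $|\ell\cdot\omega|\le CN^{-(m-1)}$. By (5), $r\ge N^{(m-1)/\alpha}/C$. Order the coordinates so that $|\ell_1|\ge r/m$. Since $\Delta$ is comparable to $|\ell\cdot\omega|/|\ell_1|$,

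$$N^{-\alpha-1}/C\le\Delta\le CN^{-(m-1)(1+1/\alpha)}.$$

Equations (5) and (26) give $\gamma_0\ge N^{-2\alpha-1}/C$ for $\tilde\omega$. Every tame number that we use is therefore at most $N^{CN}$.

On the complex ball $|x|<1/4$, the functions $R$ and $\vartheta=\arctan(x_1/(1+x_{m+1}))$ are holomorphic and bounded, with $|\vartheta|<1$. On the same ball, $|p(u)|\le M_1\Delta^{-r-1}$. We can thus choose $\eta=N^{-CN}$ so that $\eta\le1/M$ and the map (27) belongs to $\mathcal A(\omega)$.

The hypothesis of (29), with $c=0$, now holds whenever $k\ge N^{C_4N}$ for a constant $C_4$. Taking $N=\lfloor\log k/(C_4\log\log k)\rfloor$ gives

$$\inf_{g\in\mathcal A(\omega)}\rho(k,0)\le C\Big(\frac{\log\log k}{\log k}\Big)^{(m-1)(1+1/\alpha)}.$$

The exponent tends to $m$ as $\alpha$ decreases to $m-1$. ∎

## 7. Conclusions

At a minimum with independent constraints and positive damping, a large constraint strength does not shrink the basin to a point when there is one constraint. With several constraints, the worst-case basin depends on how their singular values are tuned.

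The radius $1/k$ from the energy method is sharp exactly when there is a resonance of order three. Without one, the radius is at least of order $k^{-1/2}$. This holds, for example, whenever the constraint Jacobian has condition number below 2. For typical singular values and analytic data, the loss is only logarithmic, with exponent equal to the number of constraints in the worst case.

Our upper bounds are worst-case statements about the continuous equations, and we have not tried to obtain good constants. In Theorem 4(b), the unfavorable constraint depends on $k$. We have not shown that a single analytic problem attains the exponent $m$, or determined the radius for a generic problem.

## References

1. K. J. Arrow, L. Hurwicz, H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press (1958).
2. A. Bounemoura, "Optimal stability and instability for near-linear Hamiltonians," *Annales Henri Poincaré* 13 (2012).
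3. V. Centorrino, R. Hoteit, E. C. Balta, J. Lygeros, "SPPID: Saddle-point PID for constrained optimization," arXiv:2609.31086 (2026). See also [5].
4. B. Coppi, M. N. Rosenbluth, R. N. Sudan, "Nonlinear interactions of positive and negative energy modes in rarefied plasmas (I)," *Annals of Physics* 55 (1969).
5. V. Centorrino, R. Hoteit, E. C. Balta, J. Lygeros, "A unified control-theoretic framework for saddle-point dynamics in constrained optimization," arXiv:2604.09252 (2026).
6. R. Fletcher, "A class of methods for nonlinear programming with termination and convergence properties," in *Integer and Nonlinear Programming*, North-Holland (1970).
7. A. Giorgilli, "Rigorous results on the power expansions for the integrals of a Hamiltonian system near an elliptic equilibrium point," *Annales de l'Institut Henri Poincaré, Physique Théorique* 48 (1988).
8. S. V. Gonchenko, J. S. W. Lamb, I. Rios, D. Turaev, "Attractors and repellers near generic elliptic points of reversible maps," *Doklady Mathematics* 89 (2014).
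9. G. Iooss, E. Lombardi, "Polynomial normal forms with exponentially small remainder for analytic vector fields," *Journal of Differential Equations* 212 (2005).
10. L. G. Khazin, E. E. Shnol, *Stability of Critical Equilibrium States*, Manchester University Press (1991).
11. J.-C. Mourrat, L. Pillaud-Vivien, "Oscillating solutions to the mean-field Langevin descent-ascent flow," arXiv:2604.11134 (2026).
12. J. C. Platt, A. H. Barr, "Constrained differential optimization," *Neural Information Processing Systems* (1987).
13. G. Qu, N. Li, "On the exponential stability of primal-dual gradient dynamics," arXiv:1803.01825 (2018).
14. M. B. Sevryuk, *Reversible Systems*, Lecture Notes in Mathematics 1211, Springer (1986).
15. G. Wang, L. Chizat, "Local convergence of gradient methods for min-max games: partial curvature generically suffices," arXiv:2305.17275 (2023).
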